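\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\mathcal{T}}
\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}

\begin{document}
\title{Trading Environments for Trajectories in\\ Certifiably Robust Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Trading Environments for Trajectories}
\institute{}
\maketitle

\begin{abstract}
A robust policy for an uncertain parametric Markov decision process is learned
from two nested samples: $N$ unknown environments, and $m$ trajectories in each.
We determine how large $m$ must be, given $N$, to obtain a policy with a PAC
guarantee within $\alpha$ of the best robust performance. For models with $d$
state-action pairs the answer is
\[
  m=\tilde\Theta\Big(\frac{d}{\alpha\ln N}+\frac{1}{\alpha^2\ln^3N}\Big),
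\]
for all $N$ from a fixed polynomial up to $e^{c\sqrt d}$. The hidden logarithmic
factors do not depend on $N$. In particular, about $d/\alpha+1/\alpha^2$
trajectories per environment are necessary and sufficient when $N$ is polynomial.
This is fewer than it takes to solve a single environment, and any further saving
costs exponentially many environments. The upper bound is independent of the
horizon, needs no knowledge of the model, and covers policies with memory. It rests
on an estimator that replays all policies on shared trajectories and extrapolates
the result to a sample much larger than the one collected.
\end{abstract}

\section{Introduction}

An autonomous system that is deployed in a safety-critical role will meet conditions
that it did not see in training. \emph{Uncertain parametric Markov decision
processes} (upMDPs) model this situation. A parameter valuation $\theta$ is drawn
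from an unknown distribution $\PP$ and selects an MDP $\M[\theta]$, in which a
policy $\pi$ has performance $J(\pi,\theta)$. One seeks a policy and a
\emph{guarantee} $\tilde J$ such that the \emph{risk} of performing below
$\tilde J$ in a new environment is at most $\varepsilon$.

Schnitzer, Abate and Parker~\cite{SAP25} study this problem under two layers of
uncertainty: $\PP$ is seen only through $N$ sample environments, and each of these
only through $m$ trajectories. In their example of a drone flying in changing
weather, $N$ counts the days of testing and $m$ counts the flights on each day.
They learn an interval MDP for every sample and use scenario optimisation to derive
a probably approximately correct (PAC) bound on the risk. They also ask for the
guarantee to be as high as possible, and assess tightness experimentally, with
hundreds of environments and up to $10^6$ trajectories in each.

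The two budgets are different in kind. One can always test on more days, but only
so many flights are possible before the weather changes. It therefore matters
whether each environment really has to be learned, or whether many brief visits can
replace a few long ones. To certify a \emph{given} policy to accuracy $\alpha$,
about $1/\alpha^2$ trajectories per environment are enough, whatever the size of
the model~\cite{SJAP26}. This leaves open what it takes to \emph{find} a policy
with a near-optimal guarantee.

In this paper, we answer this question up to logarithmic factors. With $d$
state-action pairs and polynomially many environments, the critical number of
trajectories is $d/\alpha+1/\alpha^2$. It grows with the model, but it is below the
$d/\alpha^2$ trajectories needed to find an $\alpha$-optimal policy for one
MDP~\cite{DMKV21}. Below this threshold, environments can replace trajectories at
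an exponential price. Dividing the term $d/\alpha$ by $D$, and the term
$1/\alpha^2$ by $D^3$, takes $e^{\tilde\Theta(D)}$ environments.

The main difficulty is to achieve this rate. When $m<d/\alpha$, a candidate policy
may use many transitions that were never observed in the current environment.
Observations from other environments cannot be substituted, since transition
probabilities may be correlated arbitrarily under $\PP$. We \emph{replay} every
candidate on the recorded trajectories, and show that the expected outcome is a
smooth function of the numbers of trajectories collected at logarithmically many
scales. It can therefore be extrapolated to a sample large enough for the replay to
succeed. The extrapolated values have small bias and large variance, and the
variance is averaged out over the environments.

Our contributions are:
(1) a learner that returns a policy with a near-optimal PAC guarantee, at any point
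of the trade-off between $N$ and $m$ (Theorem~\ref{thm:upper});
(2) lower bounds for all learners, even those that know the parametric model and
may return arbitrary policies (Theorem~\ref{thm:lower});
(3) the resulting characterisation of the number of trajectories needed per
environment (Theorem~\ref{thm:main}).

\subsection{Related Work}

Scenario-based verification~\cite{BCJJKT22} and synthesis~\cite{RAM24} for upMDPs
assume that the sample MDPs are known. The framework of~\cite{SAP25} drops this
assumption, and~\cite{SJAP26} replaces its interval MDPs by confidence bounds from
rollouts. Both certify a policy that is produced separately, and neither compares
its guarantee with the best one available.

In meta reinforcement learning, \cite{RTA22,TSZ22} bound the number of training
tasks when each task is known. Ye et al.~\cite{YCWD23} learn a policy with
near-optimal average performance from unknown tasks, by estimating a model of each.
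Exploring one MDP for later planning costs about $|S|d/\alpha^2$ trajectories for
arbitrary rewards~\cite{JKSY20}, and about $d/\alpha^2$ for a limited number of
rewards~\cite{CZ26,LYCF24}, ignoring the horizon. At the other extreme, $m=1$ is
the setting of latent MDPs, where Kwon et al.~\cite{KECM21} prove an exponential
lower bound. The number of samples needed per task has been studied for supervised
metalearning~\cite{ABBSSU24}. We know of no earlier result that locates the
threshold in $m$ for MDPs, or the trade-off below it.

Our proofs draw on several existing ideas. Evaluating policies on stored
transitions appears in~\cite{FMWE10,MLBP16,NJ00}, and we use exponential
weights~\cite{FS97}. Extrapolation to larger samples originates with Good and
Toulmin~\cite{GT56}, and gains a logarithmic factor when counting unseen
species~\cite{OSW16,WY19}. There the target is a sum over species. Our target
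depends jointly on an unbounded, data-dependent set of transitions, which calls for
the multi-scale argument of Appendix~\ref{app:extra}. Related logarithmic gains are
known for learning a population of coins~\cite{TKV17,VKVK19}. Our two lower bounds
use familiar devices: a parity bit stored in the state, as in~\cite{ABKSS13}, and
moment matching, as in~\cite{VKVK19,WY19}.

\section{Preliminaries}

We write $\Delta(S)$ for the set of distributions over a finite set $S$. The letters
$c$ and $C$ denote positive absolute constants, which may differ between statements.

\begin{definition}[Uncertain Parametric MDP]
A \emph{parametric MDP} has finite sets $S$ of states and $A$ of actions, an initial
state, and a kernel $P_\theta\colon S\times A\to\Delta(S)$ for each valuation
$\theta\in\Theta$. The MDP with kernel $P_\theta$ is $\M[\theta]$. An \emph{upMDP}
adds a probability measure $\PP$ on $\Theta$. We write $d=|S||A|$.
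\end{definition}

Policies may be randomised and history dependent. A \emph{trajectory} is a path from
the initial state, ended by a fixed rule such as a step bound or arrival in a target
or avoid set. We assume that trajectories end almost surely, but put no bound on
their length.

\begin{definition}[Evaluation Function]
Given a known function $R$ from trajectories to $[0,1]$, the \emph{performance}
$J(\pi,\theta)$ is the mean of $R(\tau)$ for a trajectory $\tau$ of $\pi$ in
$\M[\theta]$.
\end{definition}

This covers reach-avoid probabilities, normalised rewards and temporal properties
of finite traces. We fix a finite class $\Pi$ of reference policies. A
\emph{mixture} $w\in\Delta(\Pi)$ is the policy that draws $\pi\sim w$ at the start of
each trajectory, so $J(w,\theta)=\sum_\pi w(\pi)J(\pi,\theta)$.

\begin{definition}[Risk and Optimal Guarantee]
The \emph{violation risk} is $r(\pi,t)=\PP\{\theta: J(\pi,\theta)<t\}$. The
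\emph{optimal guarantee} at risk $\delta\ge0$ is
\[
  J^*_\delta=\max\{t\in[0,1]: r(\pi,t)\le\delta\text{ for some }\pi\in\Pi\}.
\]
\end{definition}

The maximum exists because $r(\pi,\cdot)$ is left-continuous. The value $J^*_0$ is
the best worst-case performance in $\Pi$, and $J^*_\delta$ is non-decreasing in
$\delta$.

\begin{definition}[Learner]
An \emph{$(N,m)$-learner} has access to $N$ unknown MDPs $\M[\theta_i]$, where the
$\theta_i\sim\PP$ are independent and hidden. It generates at most $m$ trajectories
in each. It may choose the policies it runs, and the order of its visits,
adaptively and at random.
\end{definition}

\section{Learning Near-Optimal Guarantees for upMDPs}

Problem~1 of~\cite{SAP25} asks for a guarantee that is sound and tight. We quantify
tightness by an accuracy $\alpha$. Throughout, $0<\alpha\le1/20$ and
$0<\varepsilon,\eta\le1/4$, and we write
\[
  \iota=\ln\frac{d}{\alpha\varepsilon\eta}.
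\]

\begin{problem}\label{prob}
Given access to an upMDP, return a policy $\pi$ and a guarantee $\tilde J$ with
\[
  \Pr\big\{\,r(\pi,\tilde J)\le\varepsilon\ \text{ and }\ \tilde J\ge J^*_0-\alpha\,\big\}\ \ge\ 1-\eta .
\]
\end{problem}

Take $\Pi$ to be the memoryless deterministic policies. Let $m^*(N)$ be the least
$m$ such that, for every evaluation function, some $(N,m)$-learner solves
Problem~\ref{prob} on all upMDPs with states $S$ and actions $A$.

\begin{theorem}\label{thm:main}
Let $2\le|A|\le|S|$. If $C\iota\le\ln N\le c\sqrt d$, then
\[
  c\Big(\frac{d}{\alpha\ln N}+\frac1{\alpha^2\ln^3N}\Big)
  \ \le\ m^*(N)\ \le\
  C\iota^6\Big(\frac{d}{\alpha\ln N}+\frac1{\alpha^2\ln^3N}\Big).
\]
\end{theorem}

The learner computes two statistics in each environment. One compares all policies
with the current mixture (Section~\ref{sec:replay}). The other detects whether the
mixture performs poorly there (Section~\ref{sec:tail}). Section~\ref{sec:learn}
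combines them, Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:lower}
gives the lower bounds. Complete proofs are in Appendix~\ref{app}.

We fix an integer $D\ge1$, which sets the trade-off, and put
\begin{equation}\label{eq:par}
  \beta=\frac\alpha8,\qquad \lambda=\Big\lceil4\ln\frac d\beta\Big\rceil,\qquad
  \Lambda=\frac5{\beta\varepsilon},\qquad K=D\lceil\ln(4\Lambda)\rceil .
\end{equation}

\subsection{Comparing All Policies in an Unknown MDP}\label{sec:replay}

\startpara{Replay}
For $z\in S\times A$, let $X_\tau(z)$ be the number of times that the trajectory
$\tau$ takes $z$. A \emph{slot} is a pair $(z,j)$ with $j\ge1$. We say that $\tau$
\emph{contains} $(z,j)$ if $X_\tau(z)\ge j$. The \emph{outcome} of the slot in
$\tau$ is then the state that follows the $j$th occurrence of $z$. In a list of
trajectories, the \emph{donor} of a slot is the first trajectory that contains it.

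To \emph{replay} a policy $\pi$ on the list, we simulate $\pi$ from the initial
state. When it takes $z$ for the $j$th time, it moves to the outcome of $(z,j)$ in
the donor. If there is no donor, the replay is \emph{stuck}.

We give a stuck replay loss zero, so that no policy is underrated. If the list is
generated by a mixture $w$, then about $T_*=d\lambda/\beta$ trajectories make it
unlikely that a policy drawn from $w$ gets stuck, so $w$ is barely overrated. These
two one-sided properties are all that the learner needs.

\startpara{Extrapolation}
We obtain the same properties from about $T_*/D$ trajectories. Group trajectories
into \emph{blocks} of size $\sigma=\lceil12\lambda^3T_*/D^2\rceil$, and let $L\ge0$
be the least integer with $2^L\sigma\ge T_*$. For $1\le i\le L$ put
\[
  M_i=2^{i-1},\qquad T_i=M_i\sigma,\qquad k_i=\lceil\lambda^2T_*/T_i\rceil .
\]
For $\mathbf j=(j_1,\dots,j_L)\in\mathbb N_0^L$, consider a list of independent
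trajectories of $w$ made of one block at \emph{level} $0$, then $j_1$ blocks at
level $1$, and so on. Replay $\pi$ on this list. The replay \emph{aborts} if it is
stuck, or if it uses donors from more than $k_i$ blocks of some level $i\ge1$. The
loss $\ell_{\mathbf j}(\pi)$ is $0$ if it aborts, and otherwise $1-R(\zeta)$, where
$\zeta$ is the replayed trajectory.

The list with $\mathbf j=(M_1,\dots,M_L)$ has at least $T_*$ trajectories. We collect
only the block of level $0$ and $D$ blocks for each other level, and compute
\begin{equation}\label{eq:est}
  \hat\ell(\pi)=\sum_{\mathbf j\in\{0,\dots,D\}^L}\ell_{\mathbf j}(\pi)\prod_{i=1}^L[x^{j_i}]\,q_i ,
  \qquad
  \hat g(\pi)=\sum_{\pi'\in\Pi}w(\pi')\hat\ell(\pi')-\hat\ell(\pi).
\end{equation}
Here $\ell_{\mathbf j}$ uses the first $j_i$ blocks of level $i$, the polynomial
$q_i$ is an approximation of $x^{M_i}$ of degree at most $D$
(Lemma~\ref{lem:cheb}), and $[x^j]\,q$ is the coefficient of $x^j$ in $q$. If
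$L=0$, then $\hat\ell$ is the loss of a single replay.

\begin{proposition}\label{prop:replay}
The estimator $\hat g$ uses at most $24\lambda^5d/(\beta D)+2\lambda D$ trajectories
of $w$ in $\M[\theta]$. It satisfies $\sum_\pi w(\pi)\hat g(\pi)=0$ and, for every
$\pi\in\Pi$,
\[
  |\hat g(\pi)|\le2\cdot3^{\lambda D},\qquad
  \EE\,\hat g(\pi)\ \ge\ J(\pi,\theta)-J(w,\theta)-5\beta .
\]
\end{proposition}

\subsection{Detecting Poor Performance}\label{sec:tail}

With far fewer than $1/\alpha^2$ trajectories, we cannot tell whether $w$ falls
$\alpha$ short of a level $b$ in a given environment. We can still estimate, without
bias, a weight that is large when it does and small when it meets the level.

\begin{proposition}\label{prop:tail}
For every $b\in[0,1]$ there is a function $\varphi_b\colon[0,1]\to[0,36^K]$ with
\[
  \varphi_b\le1\ \text{ on }[b,1],\qquad \varphi_b\ge\Lambda\ \text{ on }[0,b-\beta],
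\]
and an estimator $\hat\varphi_b$ that uses at most $2K(\beta^{-2}D^{-4}+2)$
trajectories of $w$ in $\M[\theta]$, such that $|\hat\varphi_b|\le36^K$ and
$\EE\,\hat\varphi_b=\varphi_b(J(w,\theta))$.
\end{proposition}

Write $\Phi_b(w)=\EE_{\theta\sim\PP}\,\varphi_b(J(w,\theta))$. Markov's inequality gives
\begin{equation}\label{eq:risk}
  r(w,b-\beta)\le\Phi_b(w)/\Lambda .
\end{equation}

\subsection{Learning and Certifying a Robust Policy}\label{sec:learn}

Put
\[
  B=2\cdot3^{\lambda D}36^K,\qquad
  N_1=\Big\lceil8B^2\ln\frac{2|\Pi|}\eta\Big\rceil,\qquad
  N_2=\Big\lceil2B^2\ln\frac{4N_1}{\beta\eta}\Big\rceil .
\]
For each $b\in\{\beta,2\beta,\dots\}\cap[0,1]$ separately, the learner performs
rounds $t=1,\dots,N_1$ as follows.
\begin{enumerate}
\item Let $w_t(\pi)$ be proportional to $\exp\big(\sum_{t'<t}G_{t'}(\pi)/(2B^2)\big)$.
\item \emph{Training.} In a fresh environment, compute $\hat\varphi_b$ and $\hat g$
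  from separate trajectories of $w_t$. Set $G_t(\pi)=\hat\varphi_b\cdot\hat g(\pi)$.
\item \emph{Verification.} Average $\hat\varphi_b$ for $w_t$ over $N_2$ fresh
  environments. If the average is at most $4/\beta$, accept the pair $(w_t,b-\beta)$.
\end{enumerate}
It returns an accepted pair with the highest guarantee. If there is none, it returns
any policy and $\tilde J=0$.

\begin{theorem}\label{thm:upper}
For every finite class $\Pi$ and integer $D\ge1$, this is an $(N,m)$-learner with
\[
  N\le e^{C\iota D}\ln^2(2|\Pi|),\qquad
  m\le C\Big(\frac{\iota^5d}{\alpha D}+\frac{\iota}{\alpha^2D^3}+\iota D\Big).
\]
On every upMDP, with probability at least $1-\eta$, its output satisfies
$r(\pi,\tilde J)\le\varepsilon$ and $\tilde J\ge J^*_\delta-\alpha$, where
$\delta=36^{-K}\ge(\alpha\varepsilon)^{CD}$. In particular, it solves
Problem~\ref{prob}.
\end{theorem}

\begin{proof}[sketch]
Let $b$ lie slightly below the guarantee of an optimal policy $\pi^*$. The weight
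$\varphi_b$ is large only where $w_t$ performs below $b$, and there $\pi^*$ is
better than $w_t$. This gives $\EE\,G_t(\pi^*)\ge\beta\Phi_b(w_t)-2$. Exponential
weights keeps the average of $G_t(\pi^*)$ small, so some round has
$\Phi_b(w_t)\le3/\beta$ and passes verification. Soundness follows
from~\eqref{eq:risk}. See Appendix~\ref{app:upper}.\qed
\end{proof}

The comparison with $J^*_\delta$ matters when $\PP$ gives small probability to
environments in which every policy fails, since $J_0^*$ is then zero.

\subsection{Extensions}\label{sec:ext}

\startpara{Policies with Memory}
The bound on $m$ in Theorem~\ref{thm:upper} does not depend on $\Pi$. For
deterministic controllers with $k$ memory states, $\ln|\Pi|=O(k|S|\ln(k|A|))$.
Memory therefore costs only a polynomial factor in $N$.

\startpara{Tightness on the Sample}
The experiments of~\cite{SAP25} compare $\tilde J$ with the worst true performance
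of the learned policy on the hidden sample MDPs. Our guarantee is within $\alpha$ of
this value for \emph{every} reference policy. Indeed, each $\pi\in\Pi$ has
$\PP\{J(\pi,\theta)\le J^*_\delta\}\ge\delta$, and $N\ge\delta^{-1}\ln(2|\Pi|/\eta)$.
By a union bound, with probability at least $1-2\eta$,
\[
  \tilde J\ \ge\ \max_{\pi\in\Pi}\min_{i\le N}J(\pi,\theta_i)-\alpha .
\]

\startpara{Parameter Tying}
Suppose that the state-action pairs fall into $d'$ known classes, and that in each
environment the pairs of a class share one distribution, up to a known relabelling
of successors. Define slots by classes instead of pairs. The proofs are unchanged,
and Theorem~\ref{thm:upper} holds with $d'$ in place of $d$.

\section{Lower Bounds}\label{sec:lower}

Each term in Theorem~\ref{thm:main} has its own cause. The first is the cost of
finding a good policy, and the second is the cost of certifying it. Both bounds hold
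for acyclic models with a reachability objective and at most two successors per
action. The models are graph preserving, as assumed in~\cite{SAP25}: the same
transitions have positive probability under every valuation. The learner may know
everything except $\PP$, and may return any policy.

\begin{theorem}\label{thm:lower}
Let $|S|\ge3$ and $|A|\ge2$. Suppose that Problem~\ref{prob}, with $\Pi$ the
memoryless deterministic policies, can be solved by an $(N,m)$-learner on every such
model. Then:
\begin{enumerate}
\item[(a)] $\log_2N\ge\frac1{2000}\min\big\{|S|,\ \sqrt d,\ d/(\alpha m)\big\}-4$;
\item[(b)] $\log_2N\ge\frac1{15}(\alpha^2m)^{-1/3}-2$, provided that $m\ge\alpha^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}[sketch]
For (a), a trajectory enters a chain of $H$ choices with probability of order
$\alpha$. Each option carries a hidden bit, and the trajectory succeeds if its bits
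have even parity. The bits are uniform, except that one secret sequence of options
has even parity in every environment. The learner sees no trace of this until it
tries all $H$ secret options in the same environment. For (b), two distributions of
a success probability share many moments, but only one of them has mass below
$1/2$. See Appendix~\ref{app:lower}.\qed
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, how many trajectories per environment
it takes to learn a robust policy with a near-optimal PAC guarantee. No sample
environment has to be learned accurately. Each must still be explored in proportion
to its size, and extra environments reduce this effort only logarithmically.

The results concern data rather than computation. Our learner returns a mixture and
its running time is proportional to $|\Pi|$, and we have not tried to minimise the
polynomial in $N$. Two questions remain open: the trade-off for $N$ beyond
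$e^{c\sqrt d}$, and the number of trajectories needed to compete with $J^*_\delta$
for $\delta$ close to $\varepsilon$.

\appendix
\section{Derivations and Proofs}\label{app}

We first analyse replay on a long list, and then extrapolate to it from short lists.
We then construct the weight $\varphi_b$ and derive the three theorems.

We use the following standard facts about the Chebyshev polynomials, defined by
$\Ch_k(\cos t)=\cos kt$.
\begin{itemize}
\item On $[-1,1]$ we have $|\Ch_k|\le1$, and $|\Ch_k^{(n)}|\le k^{2n}$ for $n\ge1$.
  The second bound iterates Markov's inequality for polynomials.
\item $\Ch_k(\cosh t)=\cosh kt$. Hence $\Ch_k$ is non-decreasing on $[1,\infty)$, and
  $\Ch_k(1+u)\ge\frac12(1+\sqrt{2u})^k$ for $u\ge0$.
\item The absolute values of the coefficients of $\Ch_k$ sum to at most $3^k$, since
  $\Ch_{k+1}=2x\Ch_k-\Ch_{k-1}$.
\end{itemize}
From~\eqref{eq:par} we have $\lambda\ge20$, $d/\beta\le e^{\lambda/4}$ and
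$\lambda\le e^{\lambda/4}$. Therefore
\begin{equation}\label{eq:num}
  M_i\le T_i<T_*\le e^{\lambda/2}\quad(1\le i\le L),\qquad L\le\lambda,\qquad
  (2\lambda+1)de^{-\lambda}\le\beta .
\end{equation}

\subsection{Replay on a Long List}

Fix $\theta$ and $w$. Let $\tau_1,\tau_2,\dots$ be a list of independent
trajectories of $w$ in $\M[\theta]$.

\begin{lemma}\label{lem:couple}
For each $\pi\in\Pi$, the list can be coupled with a trajectory $\zeta$ that has the
law of $\pi$ in $\M[\theta]$, so that the replay of $\pi$ follows $\zeta$ until it
meets a slot with no donor.
\end{lemma}

\begin{proof}
Draw independent states $\xi_{z,j}\sim P_\theta(z,\cdot)$, one for each slot.
Generate $\tau_1,\tau_2,\dots$ in order. When a trajectory reaches a slot $(z,j)$
that no earlier trajectory contains, use $\xi_{z,j}$ as the outcome. Otherwise use a
fresh draw. Each $\xi_{z,j}$ is read at most once, and the decision to read it
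depends only on what was generated before. So the list has the correct law.

Now run $\pi$, with independent internal randomness, using $\xi_{z,j}$ at every slot
$(z,j)$, and call the result $\zeta$. A trajectory meets each slot at most once, so
$\zeta$ has the correct law too. The outcome of a slot in its donor is
$\xi_{z,j}$, so the replay with the same internal randomness follows $\zeta$.\qed
\end{proof}

If $\pi$ is drawn from $w$, then $\zeta$ has the same law as $\tau_1$, although it
depends on the list. The next lemma shows that it has few late donors. Let
\[
  U_T=\big|\{z: X_\zeta(z)>\max_{t\le T}X_{\tau_t}(z)\}\big| .
\]

\begin{lemma}\label{lem:donors}
Suppose that $\zeta$ has the same law as $\tau_1$. For $T\ge1$ and $u>0$:
\begin{enumerate}
\item[(i)] $\Pr\{U_T\ge u\}\le de^{-\lambda}+d\lambda/(Tu)$;
\item[(ii)] with probability at least $1-de^{-\lambda}$, at most $\lambda U_T$ of
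  $\tau_{T+1},\dots,\tau_{2T}$ are donors of slots of $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $T\le\lambda$, use $U_T\le d$ and Markov's inequality. Otherwise, let $a(z)$
be the largest integer $a\ge0$ with $\Pr\{X_{\tau_1}(z)\ge a\}\ge\lambda/T$. Then
\[
  \Pr\{\max_{t\le T}X_{\tau_t}(z)<a(z)\}\le(1-\lambda/T)^T\le e^{-\lambda}.
\]
Outside these $d$ events, $U_T$ is at most the number of $z$ with $X_\zeta(z)>a(z)$.
This number has mean at most $d\lambda/T$, and Markov's inequality gives the claim.

(ii) Suppose that $t>T$ and $\tau_t$ is the donor of a slot $(z,j)$ of $\zeta$. Then
$X_\zeta(z)$ and $X_{\tau_t}(z)$ are at least $j$, while $X_{\tau_{t'}}(z)<j$ for all
$t'<t$. So $z$ is counted by $U_T$, and $t$ is a record time of the i.i.d.\ sequence
$(X_{\tau_t}(z))_t$. Break ties with independent uniform variables, which can only
add records. The events that $t$ is a record time are then independent, with
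probabilities $1/t$~\cite{Ren62}. The probability of $\lambda$ or more records in
$(T,2T]$ is thus at most $(\ln2)^\lambda/\lambda!\le e^{-\lambda}$. Take a union bound
over $z$.\qed
\end{proof}

Write $F_\pi(\mathbf j)=\EE\,\ell_{\mathbf j}(\pi)$ and $\mathbf M=(M_1,\dots,M_L)$.

\begin{lemma}\label{lem:bias}
We have $F_\pi(\mathbf M)\le1-J(\pi,\theta)$ for all $\pi\in\Pi$, and
\[
  \sum_\pi w(\pi)F_\pi(\mathbf M)\ge1-J(w,\theta)-3\beta .
\]
\end{lemma}

\begin{proof}
In the coupling of Lemma~\ref{lem:couple}, $\ell_{\mathbf M}(\pi)$ is $0$ if the
replay aborts and $1-R(\zeta)$ otherwise. This gives the first claim. For the
second, draw $\pi\sim w$. It suffices to show that the replay aborts with
probability at most $3\beta$.

The list has $T=2^L\sigma\ge T_*$ trajectories. The replay is stuck only if
$U_T\ge1$, which has probability at most $de^{-\lambda}+\beta$ by
Lemma~\ref{lem:donors}(i). Level $i\ge1$ occupies the positions $(T_i,2T_i]$. If it
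has more than $k_i$ donors for $\zeta$, then either the event in
Lemma~\ref{lem:donors}(ii) fails or $U_{T_i}\ge\lambda T_*/T_i$. This has probability
at most $2de^{-\lambda}+\beta/\lambda$. By~\eqref{eq:num}, the total is at most
$(2L+1)de^{-\lambda}+\beta+L\beta/\lambda\le3\beta$.\qed
\end{proof}

\subsection{Extrapolation and Derivation of Proposition~\ref{prop:replay}}\label{app:extra}

Fix $\pi$ and write $F=F_\pi$. For polynomials $f_1,\dots,f_L$ and $f$, define
\[
  F[f_1,\dots,f_L]=\sum_{\mathbf j}F(\mathbf j)\prod_{i=1}^L[x^{j_i}]f_i,
  \qquad
  \|f\|_k=\sum_{n=0}^k\frac1{n!}\max_{[0,1]}|f^{(n)}| .
\]
The first expression is multilinear. We have
$F[x^{M_1},\dots,x^{M_L}]=F(\mathbf M)$ and $F[q_1,\dots,q_L]=\EE\,\hat\ell(\pi)$.
The following smoothness property is the central step. Its bound involves neither
the length of a trajectory nor the levels before $l$.

\begin{lemma}\label{lem:smooth}
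For $1\le l\le L$ and all polynomials $f_l,\dots,f_L$,
\[
  \big|F[x^{M_1},\dots,x^{M_{l-1}},f_l,\dots,f_L]\big|\le\prod_{i=l}^L\|f_i\|_{k_i}.
\]
\end{lemma}

\begin{proof}
Fix a trajectory $\zeta$, and let $\pi(\zeta)$ be the product of the probabilities
with which $\pi$ selects its actions. Scan the blocks in order, keeping the set $V$
of slots of $\zeta$ that have no donor yet. Each block does one of three things.
\begin{itemize}
\item It contains no slot of $V$. Call the probability of this $x_V$.
\item It contains exactly the slots $V\setminus V'$ of $V$, for some $V'\subsetneq V$,
  and the first occurrence of each has the same outcome as in $\zeta$. Call this a
  \emph{step}, and its probability $\Gamma_\zeta(V,V')$.
\item It gives some slot of $V$ a donor that disagrees with $\zeta$.
\end{itemize}
Blocks are i.i.d., so these probabilities depend on the earlier blocks only through
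$V$. If the third case never occurs and $V$ ends empty, the replay produces $\zeta$
with probability $\pi(\zeta)$. Otherwise it cannot produce $\zeta$. The blocks whose
donors it uses are exactly the steps.

A \emph{pattern} $p$ consists of a trajectory $\zeta$ and, for each level
$0\le i\le L$, a chain $V_{i,0}\supsetneq\dots\supsetneq V_{i,n_i}$ with $n_i\ge0$.
The first chain starts at the set of all slots of $\zeta$, each further chain starts
where the previous one ends, and the last ends at $\emptyset$. We also require
$n_i\le k_i$ for $i\ge1$. Let $\nu(p)\ge0$ be $(1-R(\zeta))\pi(\zeta)$ times the
product of $\Gamma_\zeta$ over all steps of $p$. Summing over the positions of the
steps within each level gives, with $j_0=1$,
\begin{equation}\label{eq:pattern}
  F(\mathbf j)=\sum_p\nu(p)\prod_{i=0}^L h_{j_i-n_i}(\mathbf x_i),
  \qquad \mathbf x_i=(x_{V_{i,0}},\dots,x_{V_{i,n_i}}).
\end{equation}
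Here $h_a$ is the sum of all monomials of degree $a$ in its arguments, with $h_0=1$
and $h_a=0$ for $a<0$.

It is classical that $h_{j-n}(x_0,\dots,x_n)$ is the divided difference of $x^j$ at
the nodes $x_0,\dots,x_n$, which may repeat. By linearity, replacing $x^{j_i}$ by
$f_i$ replaces the $i$th factor in~\eqref{eq:pattern} by the divided difference of
$f_i$ at $\mathbf x_i$. By the mean value theorem for divided differences, this has
absolute value at most $\max_{[0,1]}|f_i^{(n_i)}|/n_i!$.

Apply this bound for every $i\ge l$, and group the patterns by $(n_l,\dots,n_L)$.
With $M_0=1$, what remains of one group is
\[
  \sum_{p\text{ in the group}}\nu(p)\prod_{i<l}h_{M_i-n_i}(\mathbf x_i)
  \ \le\ F(M_1,\dots,M_{l-1},n_l,\dots,n_L)\ \le\ 1 .
\]
The first inequality follows from~\eqref{eq:pattern}, because $h_0=1$ and all terms
there are non-negative. Summing over $0\le n_i\le k_i$ for $i\ge l$ proves the
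lemma.\qed
\end{proof}

We use the standard approximation of a monomial by Chebyshev polynomials, as
presented in~\cite{SV14}, and keep track of its derivatives.

\begin{lemma}\label{lem:cheb}
For each integer $M\ge1$ there is a polynomial $q$ of degree at most $D$, whose
coefficients have absolute sum at most $3^D$, such that for all $k\ge0$,
\[
  \|q\|_k\le eM^{2k},\qquad \|x^M-q\|_k\le2e^{-D^2/(2M)}\cdot eM^{2k}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a sum of $M$ independent uniform signs. Since $\cos^Mt=\EE\cos(Yt)$, we
have $x^M=\EE\,\Ch_{|Y|}(x)$. Put $q=\EE[\Ch_{|Y|}\mathbf 1\{|Y|\le D\}]$. For
$j\le M$ we have $\|\Ch_j\|_k\le\sum_{n\le k}M^{2n}/n!\le eM^{2k}$. Hoeffding's
inequality gives $\Pr\{|Y|>D\}\le2e^{-D^2/(2M)}$. All three claims now follow from
the triangle inequality.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:replay}]
Let $q_i$ be the polynomial of Lemma~\ref{lem:cheb} for $M=M_i$. By multilinearity,
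\[
  F(\mathbf M)-\EE\,\hat\ell(\pi)
  =\sum_{l=1}^LF[x^{M_1},\dots,x^{M_{l-1}},\,x^{M_l}-q_l,\,q_{l+1},\dots,q_L].
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:cheb}, the $l$th term has absolute value at
most
\[
  2e^{-D^2/(2M_l)}\prod_{i\ge l}eM_i^{2k_i}.
\]
By~\eqref{eq:num} we have $M_i^2\le e^\lambda$ and $k_i\le2\lambda^2T_*/T_i$. Since
$T_i$ doubles at each level, and by the choice of $\sigma$,
\[
  \sum_{i\ge l}k_i\le\frac{4\lambda^2T_*}{T_l},\qquad
  \frac{D^2}{2M_l}=\frac{D^2\sigma}{2T_l}\ge\frac{6\lambda^3T_*}{T_l}.
\]
The $l$th term is therefore at most
$2\exp(\lambda-2\lambda^3T_*/T_l)\le2e^{\lambda-2\lambda^3}$. Hence
\[
  |\EE\,\hat\ell(\pi)-F_\pi(\mathbf M)|\le2\lambda e^{\lambda-2\lambda^3}\le e^{-\lambda}\le\beta
  \qquad\text{for all }\pi\in\Pi .
\]
Together with Lemma~\ref{lem:bias}, this gives
\[
  \EE\,\hat g(\pi)\ge(1-J(w,\theta)-4\beta)-(1-J(\pi,\theta)+\beta)
  =J(\pi,\theta)-J(w,\theta)-5\beta .
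\]
The bound on the coefficients gives $|\hat\ell(\pi)|\le3^{LD}\le3^{\lambda D}$, and
$\sum_\pi w(\pi)\hat g(\pi)=0$ by~\eqref{eq:est}. The number of trajectories is
\[
  (1+LD)\sigma\le2\lambda D\Big(\frac{12\lambda^3T_*}{D^2}+1\Big)
  =\frac{24\lambda^5d}{\beta D}+2\lambda D ,
\]
as claimed.\qed
\end{proof}

\subsection{Derivation of Proposition~\ref{prop:tail}}

\begin{proof}
Let $n=2k+1$ be the least odd integer with $n\ge\beta^{-2}D^{-4}$. From each
trajectory $\tau$, generate a bit that equals $1$ with probability
$(1+R(\tau)-b)/2$. The bits are independent with mean $u=(1+J-b)/2$, where
$J=J(w,\theta)$. For a group of $n$ bits, let $Z=2$ if at most $k$ of them are $1$,
and $Z=0$ otherwise. Its mean $\psi(u)$ is non-negative and decreasing, with
$\psi(1/2)=1$. Define
\[
  \varphi_b(J)=\Ch_K(\psi(u))^2 .
\]
If $J\ge b$, then $\psi(u)\in[0,1]$, and so $\varphi_b(J)\le1$.

Next, for $0\le y\le1/(2\sqrt n)$,
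\[
  -\psi'(\tfrac12-y)=2n\binom{2k}k4^{-k}(1-4y^2)^k\ \ge\ \sqrt{n/2},
\]
because $\binom{2k}k4^{-k}\ge(2n)^{-1/2}$ and $(1-4y^2)^k\ge1-k/n\ge1/2$. If
$J\le b-\beta$, then $1/2-u\ge\beta/2\ge1/(2D^2\sqrt n)$. Integrating over
$0\le y\le1/(2D^2\sqrt n)$ gives $\psi(u)\ge1+1/(3D^2)$. Therefore
\[
  \varphi_b(J)\ge\tfrac14(1+0.8/D)^{2K}\ge\tfrac14\cdot1.8^{2K/D}\ge\tfrac14e^{K/D}\ge\Lambda .
\]
Finally, write $\Ch_K(x)^2=\sum_{j=0}^{2K}a_jx^j$, where $\sum_j|a_j|\le9^K$. Take
$2K$ independent groups and put $\hat\varphi_b=\sum_ja_jZ_1\cdots Z_j$. This is
unbiased, uses $2Kn$ trajectories, and is at most $9^K2^{2K}=36^K$ in absolute
value. Its mean $\varphi_b$ obeys the same bound.\qed
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Budget.} We have $\lambda=O(\iota)$ and $K=O(D\ln(1/(\alpha\varepsilon)))$.
This gives the bound on $\delta$, and $B\le e^{O(\iota D)}$. The learner uses at most
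$N_1(1+N_2)/\beta$ environments, which gives the bound on $N$.
Propositions~\ref{prop:replay} and~\ref{prop:tail} give the bound on $m$.

\emph{Soundness.} There are at most $N_1/\beta$ verification steps, each on fresh
environments. By Hoeffding's inequality, one of them misses $\Phi_b(w_t)$ by more
than $1$ with probability at most $2e^{-N_2/(2B^2)}\le\beta\eta/(2N_1)$. So with
probability at least $1-\eta/2$, none does. On this event, every accepted pair has
$\Phi_b(w_t)\le5/\beta$, and hence risk at most $\varepsilon$ by~\eqref{eq:risk}.
Also, every round with $\Phi_b(w_t)\le3/\beta$ is accepted. The default output has
risk zero.

\emph{Tightness.} We may assume $J^*_\delta>\alpha=8\beta$, since $\tilde J\ge0$.
Choose $\pi^*\in\Pi$ with $r(\pi^*,J^*_\delta)\le\delta$, and the grid point $b$ with
$J^*_\delta-7\beta<b\le J^*_\delta-6\beta$. Let $I(\theta)$ be the indicator of
$J(\pi^*,\theta)<J^*_\delta$. Then $J(\pi^*,\theta)\ge b+6\beta-I(\theta)$ for all
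$\theta$.

Consider round $t$ for this $b$, and write $\EE_t$ for expectation given the earlier
rounds. Given the training environment $\theta$, the two factors of $G_t$ are
independent. Write $\varphi=\varphi_b(J(w_t,\theta))$. Since $\varphi\ge0$, the two
propositions give
\begin{align*}
  \EE_t[G_t(\pi^*)\mid\theta]
  &\ge\varphi\cdot\big(J(\pi^*,\theta)-J(w_t,\theta)-5\beta\big)\\
  &\ge\beta\varphi+\varphi\cdot\big(b-J(w_t,\theta)\big)-\varphi\,I(\theta).
\end{align*}
The middle term is at least $-1$, because it is negative only when $\varphi\le1$.
The mean of $\varphi I(\theta)$ is at most $36^K\delta=1$. Thus
\begin{equation}\label{eq:drift}
  \EE_t\,G_t(\pi^*)\ge\beta\Phi_b(w_t)-2 .
\end{equation}

Put $\rho=1/(2B^2)$. Since $|G_t|\le B$ and $\sum_\pi w_t(\pi)G_t(\pi)=0$,
Hoeffding's lemma gives $\sum_\pi w_t(\pi)e^{\rho G_t(\pi)}\le e^{\rho^2B^2/2}$.
Multiplying over $t$, the left-hand sides telescope, and we obtain
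\[
  \frac1{|\Pi|}\sum_\pi\exp\Big(\rho\sum_tG_t(\pi)\Big)\le e^{N_1\rho^2B^2/2}.
\]
Hence $\sum_tG_t(\pi^*)\le2B^2\ln|\Pi|+N_1/4\le N_1/2$. By the Azuma--Hoeffding
inequality, $\sum_t\EE_tG_t(\pi^*)\le\sum_tG_t(\pi^*)+N_1/2$, except with probability
$e^{-N_1/(8B^2)}\le\eta/2$. Then some round has $\EE_tG_t(\pi^*)\le1$, and so
$\Phi_b(w_t)\le3/\beta$ by~\eqref{eq:drift}. That round is accepted, and
$\tilde J\ge b-\beta\ge J^*_\delta-\alpha$.\qed
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:lower}}\label{app:lower}

In both constructions, any unused states are left unreachable.

\begin{proof}[of part (a)]
Let $H=\lfloor\frac1{2000}\min\{|S|,\sqrt d,d/(\alpha m)\}\rfloor$. We show that
$N\ge2^{H-3}$, and may assume $H\ge1$. Put $v=\max\{H,\lceil120\alpha m\rceil\}$ and
$W=\lceil4v/|A|\rceil$. Fix a full $|A|$-ary tree with $W$ internal nodes. It has
$Q=W(|A|-1)+1\ge2v$ leaves.

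\emph{The model.} There are an initial state, a target, a sink, and a state for each
triple of a stage $h\in\{1,\dots,H\}$, an internal node and a bit. From the initial
state, every action \emph{enters} the root of stage $1$, with bit $0$, with
probability $20\alpha$, and otherwise leads to the sink. Within a stage, actions
descend the tree deterministically and keep the bit. An action that selects leaf $y$
in stage $h$ flips the bit with probability $\theta_{h,y}$ and moves to the root of
the next stage. After stage $H$, bit $0$ leads to the target and bit $1$ to the
sink. Since $H\ge1$ forces $|S|\ge2000$, the number of states is
\[
  2WH+3\le2H+\frac{8H(2H+120\alpha m)}{|A|}+3\le\frac{|S|}2+3\le|S| .
\]

Each parameter is set by a hidden bit $\omega_{h,y}$. With $\mu=1/(20H)$, we let
$\theta_{h,y}=\mu$ if $\omega_{h,y}=0$, and $\theta_{h,y}=1-\mu$ otherwise. Under
$\PP_0$ the hidden bits are uniform and independent. For a sequence $x$ of $H$
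leaves, $\PP_x$ is $\PP_0$ conditioned on $\sum_h\omega_{h,x_h}$ being even. We use
the following property:
\begin{quote}
$(\ast)$ Any set of hidden bits that omits some $\omega_{h,x_h}$ is uniform under
$\PP_x$.
\end{quote}

\emph{A correct output nearly identifies $x$.} Under $\PP_x$, the memoryless policy
that selects the leaves $x$ always has performance at least
$20\alpha(1-H\mu)=19\alpha$. A correct output $(\pi,\tilde J)$ therefore has
$\tilde J\ge18\alpha$ and risk at most $1/4$, so
$\EE_{\PP_x}J(\pi,\theta)\ge13.5\alpha$.

Let $p_\pi(x')$ be the probability that $\pi$, after entering, selects the sequence
$x'$ when $\theta\sim\PP_0$. By $(\ast)$, each $x'\ne x$ is selected with the same
probability under $\PP_x$, and its last flip is then a fair coin. Hence
$\EE_{\PP_x}J(\pi,\theta)\le10\alpha(1+p_\pi(x))$. Correctness thus forces
$p_\pi(x)\ge0.35$, so one output is correct for at most two sequences $x$.

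\emph{The data rarely depend on $x$.} Strengthen the learner by revealing
$\omega_{h,y}$ whenever it selects leaf $y$ in stage $h$. Let $E_x$ be the event that
all $H$ bits $\omega_{h,x_h}$ are revealed in a single environment. By $(\ast)$, each
transcript outside $E_x$ has the same probability under $\PP_x$ and $\PP_0$. In
particular, $E_x$ has the same probability under both. Therefore
\[
  {\Pr}_x\{\text{correct for }x\}\le{\Pr}_0\{\text{correct for }x\}+{\Pr}_0(E_x).
\]
Average this over uniform $x$. The first term contributes at most $2Q^{-H}$. For the
second, note that the number of entering trajectories in one environment is
dominated by a $\mathrm{Bin}(m,20\alpha)$ variable. It is at least $v$ with
probability at most $(20e\alpha m/v)^v\le2^{-H}$. Otherwise, at most $v\le Q/2$
leaves are revealed in each stage, and these cover at most a fraction $2^{-H}$ of
all sequences $x$. A union bound over the environments gives
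\[
  \tfrac34\le2Q^{-H}+2N2^{-H}\le4N2^{-H},
\]
and so $N\ge2^{H-3}$.\qed
\end{proof}

\begin{proof}[of part (b)]
Let $k=\lfloor\frac1{15}(\alpha^2m)^{-1/3}\rfloor$. We show that $N\ge2^{k-1}$, and
may assume $k\ge1$. Every action leads from the initial state to the target with
probability $1/2+\theta$, and otherwise to the sink. Put $\bar\theta=8\alpha k^2$.
Since $m\ge\alpha^{-1/2}$, we have $2\alpha\le\bar\theta\le8/225$.

Let $y_0,\dots,y_k$ be the points $\cos(j\pi/k)$, mapped affinely from $[-1,1]$ onto
$[0,\bar\theta]$. Lagrange interpolation gives numbers $a_j$ with
$f(-2\alpha)=\sum_ja_jf(y_j)$ for all polynomials $f$ of degree at most $k$. They sum
to $1$. They alternate in sign, as do the values $\pm1$ of $\Ch_k$ at the original
points. Therefore
\[
  \sum_j|a_j|=\Ch_k\Big(1+\frac{4\alpha}{\bar\theta}\Big)
  =\Ch_k\Big(1+\frac1{2k^2}\Big)\le\Ch_k\Big(\cosh\frac1k\Big)=\cosh1<2 .
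\]
Let $Z=\sum_j\max\{a_j,0\}$, so that $Z\le3/2$. Let $\PP_1$ give mass
$\max\{a_j,0\}/Z$ to $y_j$. Let $\PP_2$ give mass $\max\{-a_j,0\}/Z$ to $y_j$, and
mass $1/Z\ge2/3$ to $-2\alpha$. These probability measures have the same moments up
to order $k$.

A correct output has $\tilde J\ge1/2-\alpha$ under $\PP_1$, and $\tilde J<1/2-\alpha$
under $\PP_2$. So the two laws of the data have total variation distance at least
$1-2\eta\ge1/2$.

We may give the learner all $m$ outcomes $o\in\{\pm1\}^m$ of every environment.
Given $\theta$, their density relative to the uniform measure is
$\prod_i(1+2\theta o_i)$. Products of distinct $o_i$ are orthonormal for that
measure. The squared $L^2$ distance between the two mixed densities is therefore
\[
  \sum_{j>k}\binom mj\big(\EE_{\PP_1}(2\theta)^j-\EE_{\PP_2}(2\theta)^j\big)^2
  \le4\sum_{j>k}\Big(\frac{4em\bar\theta^2}{k}\Big)^j\le\frac43\,4^{-k},
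\]
since $4em\bar\theta^2/k=256e\,m\alpha^2k^3\le1/4$. By the Cauchy--Schwarz
inequality, one environment contributes total variation at most $2^{-k}$. Hence
$N2^{-k}\ge1/2$.\qed
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:main}}

\begin{proof}
For memoryless deterministic policies, $\ln^2(2|\Pi|)\le(d+1)^2\le e^{2\iota}$. So
Theorem~\ref{thm:upper} uses at most $e^{C'\iota D}$ environments, for an absolute
constant $C'$. Take $C\ge C'$ and $D=\lfloor\ln N/(C'\iota)\rfloor\ge1$. Then
\[
  m^*(N)=O\Big(\frac{\iota^6d}{\alpha\ln N}+\frac{\iota^4}{\alpha^2\ln^3N}+\ln N\Big).
\]
The last term is at most the first, because $\ln N\le\sqrt d$.

For the lower bound, let $m=m^*(N)$, and take $C\ge1$ and $c<1/4000$. Then
$\ln N\ge\iota\ge5$, so $\log_2N+4\le2.5\ln N$. Decreasing $c$ if necessary, assume
$c<1/5000$. Since $|S|\ge\sqrt d>3$, Theorem~\ref{thm:lower}(a) gives
\[
  \min\{\sqrt d,\ d/(\alpha m)\}\le5000\ln N<\sqrt d .
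\]
Thus $m\ge d/(5000\,\alpha\ln N)$, which is at least $1/\alpha$.
Theorem~\ref{thm:lower}(b) now applies. It gives $(\alpha^2m)^{-1/3}\le38\ln N$, that
is, $m\ge1/(38^3\alpha^2\ln^3N)$. The average of the two bounds on $m$ proves the
claim.\qed
\end{proof}

\end{document}
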